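# How much does hinge loss boosting boost? Exact error floors and the effect of truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** With a smooth convex loss, a base learner that has any positive edge $\gamma$ can be boosted to zero training error. We ask what the same edge buys for HingeBoost and for its robust version THingeBoost, which applies the difference of convex algorithm to the truncated hinge loss. For every step-size in $(0,1]$, the worst-case long-run training error of HingeBoost is exactly $\{(1-\gamma^2)/(1+\gamma^2)\}^2$. Truncation removes this guarantee. For every $\gamma<1$ there are arbitrarily large separable samples on which THingeBoost with componentwise least squares makes no error after one iteration, yet eventually misclassifies all but a bounded number of observations. Regression trees behave differently. If $\gamma>1/\sqrt2$, both algorithms stop after finitely many steps, at a global and a local minimizer respectively. For every smaller edge, both can cycle with stumps.

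**MSC 2020 subject classifications:** Primary 62H30; secondary 68Q32, 90C26.

**Keywords and phrases:** Boosting, hinge loss, truncated loss, edge, difference of convex, regression tree.

## 1. Introduction

Gradient boosting repeatedly fits a base learner to the negative gradient of a loss and adds a multiple of the fit to the current model [5, 2]. The quality of the base learner is measured by its edge $\gamma$: a least squares fit has edge $\gamma$ if it explains a fraction $\gamma^2$ of the sum of squares of its response [6]. For the logistic loss, any positive edge sends the gradient to zero [11, Theorem 1], and the training error with it. The size of the edge affects only the speed.

HingeBoost applies the same iteration to the hinge loss [10]. To resist outliers, Wang [11] combined it with the truncated hinge loss [12] and a difference of convex (DC) outer loop. The resulting method, THingeBoost, is the most accurate one in several experiments of that paper. The convergence theory there assumes smoothness, and the hinge case is left open.

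It is known that nonsmooth losses can cause trouble. Grubb and Bagnell [6] gave a two-point example, with a weighted absolute loss, in which one observation oscillates across a kink while the other is never fitted. Similar examples exist for compressed subgradient methods [8, 7], and poor behavior with the hinge loss has been seen numerically [6, 4]. The known remedies change the algorithm. They refit or carry forward the fitting error [6, 4], or replace derivatives by finite differences [9]. Biau and Cadre [1] analyze the unmodified iteration, but they need a Lipschitz conditional mean subgradient, which the hinge loss does not have. Duffy and Helmbold [3] studied which smooth potentials give boosting algorithms. To our knowledge, no bound on the training error in terms of the edge is available for HingeBoost or THingeBoost.

We therefore ask: *what training error does a given edge guarantee for these two algorithms?* The answer has three parts.

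1. HingeBoost has the exact error floor
$$\kappa(\gamma)=\left(\frac{1-\gamma^2}{1+\gamma^2}\right)^2. \tag{1}$$
The upper bound holds for every base learner. The lower bound uses componentwise least squares with exact variable selection.
2. With the same base learner, THingeBoost can turn almost every observation of a separable sample into an outlier, however close $\gamma$ is to one.
3. For regression trees there is a sharp threshold at $\gamma=1/\sqrt2$, above which both algorithms terminate.

Linear least squares and trees are both orthogonal projections, and the smooth theory in [11] treats them identically. Our results show that the hinge loss separates them. The negative results build on the oscillation mechanism of [6]. The positive results use piecewise linear potentials that measure how much harm oscillation can do.

Section 2 describes the algorithms and two properties of base learners. Section 3 contains the convergence analysis and examples, and Section 4 discusses its scope. All proofs are in the Appendix.

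## 2. Hinge loss boosting and its truncation

### 2.1. Loss functions and algorithms

Consider observations $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$. We identify a function with its vector of values on the sample and use the Euclidean inner product on $\mathbb R^n$. We write $I(\cdot)$ for an indicator, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\mathbf 1$ for the vector of ones.

The margins of $f$ are $u_i=y_if(x_i)$, and its training error is $\operatorname{err}(f)=n^{-1}\#\{i:u_i\le0\}$. The hinge loss is $(1-u)_+$. Its truncation at $s\le0$ is
$$(1-u)_+-(s-u)_+=\min\{(1-u)_+,\,1-s\}.$$
We let $L(f)$ be the sample mean of whichever loss is in use, so $L(0)=1$.

Every $M$ iterations, the DC step replaces $-(s-u)_+$ by its linearization. This amounts to recording the observations whose margin is below $s$. We call these observations *flagged*. Algorithm 1 is THingeBoost [11, Algorithm 1 and Table 4], written with a single iteration counter. HingeBoost is the same algorithm with $F_t=\emptyset$ for all $t$.

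---
**Algorithm 1** THingeBoost

1. **Input:** the sample, a starting point $f_0$, $s\le0$, $M\ge1$, and a step-size $0<\nu\le1$.
2. **For** $t=0,1,2,\dots$, with $u_{t,i}=y_if_t(x_i)$:
   - If $M$ divides $t$, refresh the flags by $F_t=\{i:u_{t,i}<s\}$. Otherwise let $F_t=F_{t-1}$.
   - Compute the residuals $U_{t,i}=y_i\{I(u_{t,i}<1)-I(i\in F_t)\}$.
   - Let $g_t$ be the fit of the base learner to $U_t$, and set $f_{t+1}=f_t+\nu g_t$.
---

### 2.2. Base learners and the edge

Throughout, $0<\gamma<1$. A fit $g$ to a response $U$ has edge $\gamma$ if
$$\|U-g\|^2\le(1-\gamma^2)\|U\|^2. \tag{2}$$
For a nonzero orthogonal projection $g$ of $U$, this is equivalent to $\langle U,g\rangle\ge\gamma\|U\|\|g\|$, the form used in [11]. Our positive results need (2) only along the run.

**Condition 1.** *The pair $(U_t,g_t)$ satisfies (2) for every $t$.*

Our negative results hold under stronger assumptions. We say that a base learner has *uniform edge* $\gamma$ if (2) holds for every $U\in\mathbb R^n$. Its fits then span $\mathbb R^n$, so the sample is separable and $\min L=0$.

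*Componentwise least squares* selects the predictor $z\in\mathbb R^n$ that maximizes
$$R^2(U,z)=\frac{\langle U,z\rangle^2}{\|U\|^2\|z\|^2},$$
and returns $cz$ with coefficient $c=\langle U,z\rangle/\|z\|^2$. The next result lets us build an example from a few predictors and supply the uniform edge afterwards.

**Proposition 1.** *Let $\mathcal V$ be a finite nonempty set of nonzero responses that does not span $\mathbb R^n$, and let $\mathcal Z$ be a finite set of predictors. Suppose that each $V\in\mathcal V$ has a unique best predictor $z(V)\in\mathcal Z$, and that $R^2(V,z(V))>\gamma^2$. Then finitely many predictors can be added so that componentwise least squares has uniform edge $\gamma$ and $z(V)$ remains the unique best predictor for every $V\in\mathcal V$.*

A *regression tree* partitions the sample and returns the mean response in each leaf. We place no restriction on how the partition is chosen. A *stump* has two leaves. The residuals of Algorithm 1 take only three values, and for such responses trees have a property that general projections lack.

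**Proposition 2.** *If $g$ is a regression tree fit to $U\in\{-1,0,1\}^n$, then $|g_i|\le1$ for all $i$, and*
$$\sum_{i:\,U_ig_i\le0}|g_i|\le\|U-g\|^2. \tag{3}$$

A linear fit can move many observations a small distance $\epsilon$ in the wrong direction at a cost of order $\epsilon^2$ each, provided their residuals are zero. By (3), a tree pays at least $\epsilon$ each.

## 3. Convergence analysis

### 3.1. Potentials

The loss $L(f_t)$ need not decrease, so we follow other functions of the margins. Let $\sigma_{t,i}=-1$ if $i\in F_t$ and $\sigma_{t,i}=1$ otherwise. Define
$$r_{t,i}=\sigma_{t,i}(1-u_{t,i}),\qquad v_{t,i}=\sigma_{t,i}y_iU_{t,i},\qquad h_{t,i}=\sigma_{t,i}y_ig_{t,i}.$$
Whether or not $i$ is flagged, the pair $(r,v)=(r_{t,i},v_{t,i})$ satisfies
$$v\in\{0,1\},\qquad v=1\ \text{ if } r>0,\qquad v=0\ \text{ if } r<0. \tag{4}$$
The first lemma extends the majorization argument of [11] from the loss to a class of potentials.

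**Lemma 1.** *Let $\phi$ be nondecreasing and zero on $(-\infty,-1]$, with $\phi(r)\le r_++\delta$ for all $r$. Put $\Phi_t=\sum_i\phi(r_{t,i})+|F_t|\,\phi(1-s)$, omitting the last term for HingeBoost. Then $\Phi_t\ge0$, $\Phi_0\le n\{L(f_0)+\delta\}$, and*
$$\Phi_{t+1}-\Phi_t\le\sum_{i=1}^n\{\phi(r_{t,i}-\nu h_{t,i})-\phi(r_{t,i})\}.$$

For general base learners we use a potential with three slopes. It is linear in a neighborhood of the kink of the hinge loss.

**Lemma 2.** *Let $0<a<1/2$ and*
$$\phi(r)=\max\left\{0,\ a(r+\nu),\ r+a\nu-\tfrac{\nu}{2}(1-a^2)\right\}.$$
*For every pair $(r,v)$ satisfying (4) and every real $h$,*
$$\phi(r-\nu h)-\phi(r)\le\frac\nu2\left\{(v-h)^2-2av+a^2-(1-a)^2I(r\ge\nu)\right\}. \tag{5}$$

### 3.2. The error floor of HingeBoost

**Theorem 1.** *Assume Condition 1, and let $e_t=n^{-1}\#\{i\notin F_t:u_{t,i}\le1-\nu\}$. For both algorithms and every $T\ge1$,*
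$$\frac1T\sum_{t=0}^{T-1}e_t\le\kappa(\gamma)+\frac{8L(f_0)+4}{\nu T}.$$
*For HingeBoost, $\operatorname{err}(f_t)\le e_t$, so the same bound holds for the average training error.*

The bound involves neither the sample size nor the number of predictors. The fits need not be projections, so smoothing splines are covered. The next theorem shows that $\kappa(\gamma)$ cannot be lowered.

**Theorem 2.** *Let $P\ge1$ and $Q\ge2P+2$ be integers with $\gamma^2<1-2P/Q$. Let $n=(Q-P)^2$, and let the labels be arbitrary.*

*(i) For every $\nu\in(0,1]$ there are predictors and a starting point with the following properties. Componentwise least squares has uniform edge $\gamma$. HingeBoost misclassifies the same $P^2$ observations at every iteration, and $L(f_t)\to\infty$.*

*(ii) For all sufficiently small $\nu$, the predictors can be chosen so that (i) holds with $f_0=0$.*

**Corollary 2.1.** *Fix $\nu\in(0,1]$.*

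*(i) Over all runs of HingeBoost that satisfy Condition 1,*
$$\sup\ \liminf_{t\to\infty}\operatorname{err}(f_t)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\operatorname{err}(f_t)=\kappa(\gamma).$$
*The suprema are unchanged if the base learner must be componentwise least squares with uniform edge $\gamma$.*

*(ii) If $\gamma^2>(\sqrt n-1)/(\sqrt n+1)$, every such run on $n$ observations contains an iterate with zero training error. If $n\ge9$ is a perfect square, this fails for every $\gamma^2<(\sqrt n-1)/(\sqrt n+1)$.*

In particular, the long-run error guarantee is better than one half exactly when $\gamma>\sqrt2-1$. For an accurate base learner that leaves a fraction $\epsilon$ of the sum of squares unexplained, the floor is about $\epsilon^2/4$.

### 3.3. The effect of truncation

For THingeBoost, Theorem 1 controls only the errors that are not flagged. The edge gives almost no control of the others.

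**Theorem 3.** *Let $Q\ge4$ be an integer with $\gamma^2<1-2/Q$, and put $N=Q(Q-2)$. Fix any $\nu\in(0,1]$, $s\le0$ and $M\ge1$. For all sufficiently large $n$ and arbitrary labels, there are predictors for which componentwise least squares has uniform edge $\gamma$ and THingeBoost, started at $f_0=0$, behaves as follows.*

*(i) The first iterate has $\operatorname{err}(f_1)=0$.*

*(ii) The margins of $n-N$ observations tend to $-\infty$. Hence, for all large $t$,*
$$\operatorname{err}(f_t)\ge1-\frac Nn,\qquad L(f_t)\ge(1-s)\left(1-\frac Nn\right).$$

The truncated loss thus ends arbitrarily close to its maximum $1-s$, although its minimum is zero. On the same data, HingeBoost has long-run average error at most $\kappa(\gamma)$.

The reason for the difference is that the edge allows the base learner to neglect only a limited part of the residual. Under the hinge loss, a neglected observation keeps its residual and continues to use up this allowance. Under truncation it is eventually flagged and its residual vanishes. The allowance can then be spent on the next observation.

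### 3.4. Regression trees

**Theorem 4.** *Suppose that the base learner is a regression tree and that Condition 1 holds with $\gamma^2>1/2$. For both algorithms and every starting point,*
$$\sum_{t=0}^\infty\|U_t\|^2\le\frac{n\{L(f_0)+\nu\}}{\nu(2\gamma^2-1)}. \tag{6}$$
*The right side also bounds the number of iterations at which $f_t$ changes. The final estimate $f_\infty$ has the following properties.*

*(i) For HingeBoost, $L(f_\infty)=0$.*

*(ii) For THingeBoost, every margin is at least $1$ or less than $s$, and $f_\infty$ is a local minimizer of $L$. If $f_0=0$, then*
$$\operatorname{err}(f_\infty)\le\frac{(1+\nu)(1-\gamma^2)}{(1+\nu)(1-\gamma^2)+\gamma^2|s|}. \tag{7}$$

After $K$ outer loops, (6) gives $\min_{t<MK}\|U_t\|/\sqrt n=O\{(MK)^{-1/2}\}$. This is the rate that [11, Corollary 5.1] obtains for smooth surrogates, with $2\gamma^2-1$ in place of $\gamma^2$. The requirement that each tree explain more than half of the sum of squares cannot be relaxed to any smaller fraction.

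**Theorem 5.** *Let $\gamma^2<1/2$. There is a $\beta>0$ such that, for infinitely many $n$, some sample with binary predictors has the following properties.*

*(i) The stumps span $\mathbb R^n$, and the least squares stump satisfies (2) for every $U\in\{-1,0,1\}^n$.*

*(ii) For every $\nu\in(0,1]$ there is a nonempty open set of starting points from which HingeBoost satisfies $f_{t+2}=f_t\ne f_{t+1}$ and $\operatorname{err}(f_t)=2\beta$ for all $t$. The same holds for THingeBoost with any $s\le-\nu$ and any $M$.*

### 3.5. Examples

The smallest instance of Theorem 2 can be checked by hand. Take four pairs of observations, numbered $0,\dots,3$, and a ninth observation. For $j=0,\dots,3$, let the label times the $j$-th predictor equal $3$ on pair $j$ and $-1$ elsewhere. Start pair $i$ at margin $1+\nu(i-1/2)/5$, and the ninth observation at margin $-1$.

At each iteration exactly one pair has margin below $1$, and its predictor is selected. The fit explains one third of the sum of squares. It raises the margin of that pair by $3\nu/5$ and lowers all other margins by $\nu/5$. After four iterations the pairs are back where they started, and the ninth margin has fallen by $4\nu/5$. By Proposition 1, further predictors give any uniform edge below $1/\sqrt3$ without changing the run.

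Table 1 evaluates the bounds for several edges.

**Table 1.** *Worst-case long-run training error. The last column uses $f_0=0$, $s=-1$ and $\nu=0.1$ for the numerical bounds.*

| $\gamma$ | HingeBoost, linear | THingeBoost, linear, large $n$ | HingeBoost, trees | THingeBoost, trees |
|---|---|---|---|---|
| 0.2 | 0.852 | $\ge1-8/n$ | can cycle | can cycle |
| 0.5 | 0.360 | $\ge1-8/n$ | can cycle | can cycle |
| 0.8 | 0.048 | $\ge1-24/n$ | 0 | $\le0.383$ |
| 0.9 | 0.011 | $\ge1-99/n$ | 0 | $\le0.206$ |

## 4. Discussion

For the hinge loss, the edge determines how accurate boosting can be guaranteed to become, and the type of base learner matters as well. The quantity $\|U_t-g_t\|^2/\|U_t\|^2$ is available at every iteration, so Condition 1 can be monitored during a run. Theorem 3 also shows that a flag need not indicate a bad observation, because the algorithm can create outliers itself. Checking that $L$ does not drift upward across outer loops would detect this behavior.

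These are worst-case results about training error, and they do not say that such behavior is typical. Proposition 1 may add very many predictors, although the runs in Theorems 2 and 3 select at most $Q+2$ of them. The collapse constructed for Theorem 3 takes time exponential in $n$, so early stopping would avoid it. We have treated constant step-sizes and the warm start. The cold start option of [11], which restarts each inner loop from a constant, is a different iteration.

Several questions remain. Theorem 5 uses a nonzero starting point, as does Theorem 2 for large step-sizes. For trees, we have not determined the behavior at $\gamma=1/\sqrt2$, the exact floor below this threshold, or whether (7) is sharp.

## Appendix A: Proofs

**Proof of Proposition 1:** Let $W$ be the span of $\mathcal V$, and let $\Pi$ be the orthogonal projection onto $W$. Choose $\theta\in(0,\pi/2)$ with
$$\gamma^2<\cos^2\theta<\min_{V\in\mathcal V}R^2(V,z(V)).$$
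Let $\mathcal C$ be the set of unit vectors $z$ with $\|\Pi z\|\le\cos\theta$. For $z\in\mathcal C$ and $V\in\mathcal V$ we have $R^2(V,z)\le\cos^2\theta$. Adding members of $\mathcal C$ therefore does not affect $z(V)$.

Every unit vector $U$ has $\langle U,z\rangle>\gamma$ for some $z\in\mathcal C$. If $U\in\mathcal C$, take $z=U$. Otherwise, since $W^\perp\ne\{0\}$, we can write $U=w\cos\alpha+w'\sin\alpha$ with unit vectors $w\in W$, $w'\in W^\perp$ and $0\le\alpha<\theta$. Then $z=w\cos\theta+w'\sin\theta$ lies in $\mathcal C$, and $\langle U,z\rangle=\cos(\theta-\alpha)>\gamma$.

The open sets $\{U:\langle U,z\rangle>\gamma\}$, $z\in\mathcal C$, thus cover the unit sphere. A finite subcover gives the required predictors. ∎

**Proof of Proposition 2:** Consider a leaf with $k$ observations, of which $m$ have a nonzero response, and let $d$ be the sum of the responses. The fitted value is $d/k$, and $|d|\le m\le k$. At least $|d|$ observations in the leaf have $U_ig_i>0$. The contribution of the leaf to the left side of (3) is therefore at most
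$$(k-|d|)\frac{|d|}k=|d|-\frac{d^2}k\le m-\frac{d^2}k.$$
The last expression is the residual sum of squares of the leaf. Summing over leaves proves (3). ∎

**Proof of Lemma 1:** Nonnegativity is clear. If the flags are held fixed, an iteration replaces $r_{t,i}$ by $r_{t,i}-\nu h_{t,i}$. It remains to examine a refresh.

An observation with margin $u$ contributes $\phi(1-u)$ if it is unflagged, and $\phi(u-1)+\phi(1-s)$ if it is flagged. If $u<s$, then $\phi(u-1)=0$ and $\phi(1-s)\le\phi(1-u)$. If $u\ge s$, then $\phi(1-u)\le\phi(1-s)$. A refresh therefore assigns the smaller of the two contributions, which equals $\min\{\phi(1-u),\phi(1-s)\}$. So a refresh cannot increase the potential. This minimum is at most the truncated hinge loss plus $\delta$, which gives the bound on $\Phi_0$. For HingeBoost that bound is immediate. ∎

**Proof of Lemma 2:** Denote the three affine functions in the definition of $\phi$ by $p_q$, where $q\in\{0,a,1\}$ is the slope. Put $c=(1-a)^2/2$ and
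$$\Delta_q=(a-q)v+\frac{q^2-a^2}2+c\,I(r\ge\nu).$$
Let $E$ be the right side of (5). Since $-qh\le-qv+q^2/2+(v-h)^2/2$, we have
$$p_q(r-\nu h)=p_q(r)-\nu qh\le p_q(r)+\nu\Delta_q+E.$$
It is enough to prove $p_q(r)+\nu\Delta_q\le\phi(r)$ for each $q$. This is clear whenever $\Delta_q\le0$. In the other cases we use
$$p_1(r)-p_a(r)=(1-a)r-\frac\nu2(1-a^2).$$

*Case $q=0$.* If $v=0$, then $r\le0$ and $\Delta_0<0$. If $v=1$ and $r<\nu$, then $r\ge0$ and $\nu\Delta_0\le a\nu\le p_a(r)$. If $r\ge\nu$, then $\nu\Delta_0=\nu/2\le p_1(r)$.

*Case $q=a$.* If $r<\nu$, then $\Delta_a=0$. If $r\ge\nu$, then $p_1(r)-p_a(r)\ge\nu c=\nu\Delta_a$.

*Case $q=1$.* If $v=1$, then $\Delta_1=-c+c\,I(r\ge\nu)\le0$. If $v=0$, then $r\le0$ and $p_a(r)-p_1(r)\ge\nu(1-a^2)/2=\nu\Delta_1$. ∎

**Proof of Theorem 1:** Take $a=(1-\gamma^2)/2$, so that $a^2/(1-a)^2=\kappa(\gamma)$. The function $\phi$ of Lemma 2 vanishes on $(-\infty,-\nu]$ and satisfies the assumptions of Lemma 1 with $\delta=1/2$. Condition 1 states that
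$$\sum_i(v_{t,i}-h_{t,i})^2=\|U_t-g_t\|^2\le2a\|U_t\|^2=2a\sum_iv_{t,i}.$$
Every observation counted in $e_t$ has $r_{t,i}\ge\nu$. Summing (5) over $i$ and applying Lemma 1 gives
$$\Phi_{t+1}-\Phi_t\le\frac{n\nu(1-a)^2}2\{\kappa(\gamma)-e_t\}.$$
Now sum over $t<T$, and use $\Phi_T\ge0$, $\Phi_0\le n\{L(f_0)+1/2\}$ and $(1-a)^2/2\ge1/8$. ∎

In the proofs of Theorems 2 and 3, all residuals and predictors are multiplied coordinatewise by the labels. This is an isometry, so it does not affect selection or the edge. A step with predictor $z$ and coefficient $c$ then adds $\nu cz$ to the margins. We write $[k]\in\{0,\dots,Q-1\}$ for the residue of $k$ modulo $Q$.

**Proof of Theorem 2:** Put $a=P/Q<1/2$ and $b=Q-2P\ge2$. Since $n=Qb+P^2$, we can split the sample into groups $G_0,\dots,G_{Q-1}$ of size $b$ and a set $B$ of size $P^2$. Let $G$ be the union of the groups. For $j=0,\dots,Q-1$, let $A_j$ be the union of the $G_i$ with $[i-j]<P$. For $\eta\ge0$ define
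$$V^j=\mathbf 1_{A_j\cup B},\qquad z^j=\mathbf 1_{A_j}-a\mathbf 1_G-\eta\mathbf 1_B.$$

*Selection.* First let $\eta=0$, and put $D=Pb(1-a)$. Then $\|z^j\|^2=\langle V^j,z^j\rangle=D$ and $\|V^j\|^2=P(Q-P)$. Hence
$$R^2(V^j,z^j)=b/Q>\gamma^2.$$
For $k\ne j$, the inner product $\langle V^j,z^k\rangle=|A_j\cap A_k|-aPb$ lies in $[-aPb,D)$. Its absolute value is less than $D$, because $a<1/2$. Moreover,
$$R^2(V^j,\mathbf 1_G)=\frac bQ\cdot\frac P{Q-P}<\frac bQ,\qquad R^2(\mathbf 1,\mathbf 1_G)=\frac{Qb}{(Q-P)^2}>\frac bQ,\qquad R^2(\mathbf 1,z^j)=0.$$

All the comparisons are strict. We may therefore fix a small $\eta>0$, with $\eta P^2<D$, such that the following holds for every $z^*$ close enough to $\mathbf 1_G$. Among $z^*,z^0,\dots,z^{Q-1}$, the unique best predictor is $z^j$ for $V^j$ and $z^*$ for $\mathbf 1$, each with $R^2>\gamma^2$. These responses are constant on $G_0$, so they do not span $\mathbb R^n$. Proposition 1 then supplies the uniform edge. The coefficient in the fit to $V^j$ is
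$$c=\frac{D-\eta P^2}{D+\eta^2P^2}\in(0,1).$$

*Part (i).* Take $z^*=\mathbf 1_G$. Say that the algorithm is in state $j$ if the margins on $B$ are negative and, for every $i$, the margins on $G_i$ equal
$$1+\frac{\nu c}Q\left([i-j]-P+\frac12\right). \tag{8}$$
In state $j$ the residual is $V^j$, so $z^j$ is selected. The step adds $Q-P$ to the expression in parentheses if $[i-j]<P$, and subtracts $P$ otherwise. In both cases $[i-j]$ is replaced by $[i-j-P]$. The margins on $B$ fall by $\nu c\eta$. Thus the next state is $[j+P]$, and starting in state $0$ proves (i).

*Part (ii).* Let $\nu\le a$ and $m=\lceil1/\nu\rceil+1$, so that $(m-1)\nu<1+\nu\le m\nu$. Let $u^*$ be the margins (8) on $G$ for $j=0$. They lie strictly between $1-\nu a$ and $1+\nu(1-a)$. Define $z^*=u^*/(m\nu)\in(0,1)$ on $G$ and $z^*=-\xi$ on $B$, where $\xi>0$ solves
$$P^2\xi(1+\xi)=\sum_{i\in G}z_i^*(1-z_i^*).$$
Then $\langle\mathbf 1,z^*\rangle=\|z^*\|^2$, so the coefficient of $z^*$ in the fit to $\mathbf 1$ is one. As $\nu\to0$ we have $z^*\to\mathbf 1_G$, so the selection properties hold for small $\nu$.

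From $f_0=0$, the margins equal $t\nu z^*$ as long as all earlier residuals were $\mathbf 1$. They remain below $1$ for $t\le m-1$, because on $G$
$$(m-1)u^*<m-1+(1+\nu)(1-a)<m.$$
At time $m$ the algorithm is in state $0$. The margins on $B$ are nonpositive throughout, and the argument for (i) applies. ∎

**Proof of Corollary 2.1:** Theorem 1 bounds both suprema by $\kappa(\gamma)$. In Theorem 2 the error is always at least $P^2/(Q-P)^2$. This tends to $\kappa(\gamma)$ as $P/Q$ increases to $(1-\gamma^2)/2$, and $Q\ge2P+2$ can be arranged by doubling $P$ and $Q$. This proves (i).

The first inequality in (ii) is equivalent to $\kappa(\gamma)<1/n$. Theorem 1 then gives an iterate with error less than $1/n$, hence zero. For the converse, take $P=1$ and $Q=\sqrt n+1$ in Theorem 2. ∎

**Proof of Theorem 3:** Let $G$ be the union of groups $G_0,\dots,G_{Q-1}$ of size $b=Q-2$, so that $|G|=N$. Split the remaining observations into a set $C$ of size $k$ and a set $H$ of size $n-N-k$. We choose $k$ large, and then $n$ large. Number the observations outside $G$ by $l=1,\dots,n-N$.

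*Predictors.* Let $m=\lceil1/\nu\rceil$ and $\theta=(1-\nu/2)/(m\nu)\in(0,1)$. Define $z'=\theta$ on $G\cup C$ and $z'=\lambda$ on $H$, where $\lambda>1$ solves
$$|H|\,\lambda(\lambda-1)=(N+k)\,\theta(1-\theta).$$
Define $z''=\frac12+(i-\frac12)/Q$ on $G_i$, $z''=\mu$ on $C$ and $z''=0$ on $H$, where $\mu$ is the larger root of
$$k\mu(\mu-1)=\sum_{i\in G}z_i''(1-z_i'').$$
This root exists for large $k$, and $\mu\to1$ as $k\to\infty$. For fixed $k$, $\lambda\to1$ as $n\to\infty$. We may thus assume that $\lambda,\mu\in(1/2,3/2)$ and $(m-1)\nu\lambda<1$. The two equations say that the coefficient is one when $\mathbf 1$ is fitted by $z'$, and when $\mathbf 1_{G\cup C}$ is fitted by $z''$.

For small positive numbers $\eta_l$, chosen below, define also
$$z^j=\mathbf 1_{G_j}-\frac1Q\mathbf 1_G-\sum_l\eta_l\mathbf 1_{\{l\}},\qquad j=0,\dots,Q-1.$$

*Selection.* We claim that the unique best predictor is $z'$ for $\mathbf 1$, is $z''$ for $\mathbf 1_{G\cup C}$, and is $z^j$ for $\mathbf 1_{G_j}$ and for each $\mathbf 1_{G_j\cup\{l\}}$. We also claim that $R^2>\gamma^2$ in each case.

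By continuity it suffices to check this when all $\eta_l$ are zero. Put $D=b(1-1/Q)\ge3/2$, which then equals $\|z^j\|^2$. The responses $\mathbf 1_{G_j}$ and $\mathbf 1_{G_j\cup\{l\}}$ have inner product $D$ with $z^j$, and inner product $-b/Q$ with every other $z^{j'}$. Their $R^2$ with $z^j$ is at least
$$\frac D{b+1}=1-\frac2Q>\gamma^2.$$
Their $R^2$ is $O(1/k)$ with $z''$ and $O(1/n)$ with $z'$.

The responses $\mathbf 1$ and $\mathbf 1_{G\cup C}$ are orthogonal to every $z^j$. As $k\to\infty$, $R^2(\mathbf 1_{G\cup C},z'')\to1$. For fixed $k$ and $n\to\infty$, $R^2(\mathbf 1,z')\to1$, while $R^2(\mathbf 1,z'')$ and $R^2(\mathbf 1_{G\cup C},z')$ tend to zero. This proves the claim for large $k$, then large $n$, and then small $\max_l\eta_l$. All these responses are constant on $G_0$, so Proposition 1 supplies the uniform edge.

*The first $m+1$ iterations.* For $t\le m-1$ the margins $t\nu z'$ lie in $[0,1)$ and the residual is $\mathbf 1$. Since $z'>0$, statement (i) holds. At time $m$ the margins are $1-\nu/2$ on $G\cup C$ and $m\nu\lambda>1$ on $H$. The residual is $\mathbf 1_{G\cup C}$, so the next step adds $\nu z''$.

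After that step, the margins on $G_i$ are $1+\nu(i-\frac12)/Q$. All margins outside $G$ lie in $[1+d,3]$, for some $d>0$ that does not depend on the $\eta_l$. Nothing has been flagged. From now on we count time from this point.

*Choice of speeds.* Take $\eta_1\le1/(8Q)$ small enough for the selection claim. Recursively put
$$T_l=\frac{2(3-s)}{\nu\eta_l}+M+1,$$
and choose $0<\eta_{l+1}\le\eta_l/2$ with $\nu\eta_{l+1}T_l<d$.

*Induction.* We show that at every time $t\ge0$ the margins on $G$ are positive, and that the residual is either $\mathbf 1_{G_{[t]}}$ or $\mathbf 1_{G_{[t]}\cup\{l\}}$ for some $l$. Suppose this holds at all times $\tau<t$, and let $\chi_l(\tau)$ be the residual of observation $l$. At each time $\tau<t$ the predictor $z^{[\tau]}$ was selected, with coefficient
$$c_\tau=\frac{D-\sum_l\eta_l\chi_l(\tau)}{D+\sum_l\eta_l^2}\in\left[\tfrac12,1\right].$$

The margin of observation $l$ has therefore fallen at each step by an amount between $\nu\eta_l/2$ and $\nu\eta_l$. Its residual is $0$ until the margin falls below $1$. It is then $1$ until the observation is flagged, and $0$ afterwards. Thus, on $\{0,\dots,t\}$, the function $\chi_l$ is the indicator of a possibly empty interval.

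If $t\ge T_l$, the margin of $l$ has been below $s$ at a refresh, so $\chi_l(t)=0$. Hence $\chi_l(t)=1$ implies $t<T_l$. In that case every $l'>l$ has margin at least $1+d-\nu\eta_{l+1}T_l>1$, and so $\chi_{l'}(t)=0$. At most one observation outside $G$ therefore has a nonzero residual at time $t$.

Now let $\omega_i(\tau)=I([\tau]=i)-1/Q$. The margins on $G_i$ at time $t$ equal
$$1+\frac\nu Q\left(i-\frac12\right)+\nu\sum_{\tau<t}c_\tau\omega_i(\tau)=1+\frac\nu Q\left([i-t]-\frac12\right)-\nu\sum_{\tau<t}(1-c_\tau)\omega_i(\tau).$$
The sum of $\omega_i$ over any interval of integers is at most one in absolute value. Also,
$$1-c_\tau=\frac{\sum_l\eta_l^2+\sum_l\eta_l\chi_l(\tau)}{D+\sum_l\eta_l^2}$$
is a nonnegative combination of indicators of intervals. It follows that
$$\left|\sum_{\tau<t}(1-c_\tau)\omega_i(\tau)\right|\le\frac{2\eta_1^2+2\eta_1}D\le2\eta_1\le\frac1{4Q}.$$
The margins thus lie in $(0,1)$ on $G_{[t]}$ and exceed $1$ on the other groups. No member of $G$ has been flagged, so the induction is complete.

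Each observation $l$ outside $G$ loses at least $\nu\eta_l/2$ of margin at every step. This proves (ii). ∎

**Proof of Theorem 4:** Apply Lemma 1 with $\phi(r)=(r+\nu)_+$ and $\delta=\nu$. By Proposition 2, $|h_{t,i}|\le1$. If $v_{t,i}=1$, then $r_{t,i}\ge0$, and hence
$$\phi(r_{t,i}-\nu h_{t,i})-\phi(r_{t,i})=-\nu h_{t,i}=-\nu U_{t,i}g_{t,i}.$$
If $v_{t,i}=0$, then $U_{t,i}=0$ and the difference is at most $\nu|g_{t,i}|$.

A tree fit is an orthogonal projection, so $\langle U_t,g_t\rangle=\|U_t\|^2-\|U_t-g_t\|^2$. Using (3) and Condition 1, we obtain
$$\Phi_{t+1}-\Phi_t\le-\nu\langle U_t,g_t\rangle+\nu\|U_t-g_t\|^2\le-\nu(2\gamma^2-1)\|U_t\|^2. \tag{9}$$
Summing (9) gives (6). Each $\|U_t\|^2$ is an integer, and $U_t=0$ implies $g_t=0$. This bounds the number of changes and shows that $U_t=0$ for all large $t$.

For HingeBoost, $U_t=0$ means that all margins are at least $1$, which is (i). For THingeBoost, $U_t=0$ at a refresh means that every margin below $1$ is below $s$. The loss of each observation is then either zero or locally constant. Hence $f_\infty$ is a local minimizer.

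Finally let $f_0=0$, $\alpha=\operatorname{err}(f_\infty)$ and $W=(\nu/n)\sum_t\|U_t\|^2$. Exactly $\alpha n$ observations are flagged in the end, so the final potential is at least $\alpha n(1+\nu+|s|)$. By (9),
$$(2\gamma^2-1)W\le(1+\nu)(1-\alpha)-\alpha|s|. \tag{10}$$
Before it was first flagged, each of these observations moved from margin $0$ to a margin below $s$. An unflagged observation has $y_iU_{t,i}\ge0$, so $U_{t,i}g_{t,i}\le0$ at any step that lowers its margin. By (3) and Condition 1, the total downward movement of unflagged observations is at most $n(1-\gamma^2)W$. Therefore $\alpha|s|\le(1-\gamma^2)W$.

Combining this with (10) gives $\gamma^2|s|\alpha\le(1+\nu)(1-\gamma^2)(1-\alpha)$, which is (7). ∎

**Proof of Theorem 5:** Choose a rational $\rho\in(1/6,1/5)$ with $\frac12-2(1-5\rho)\ge\gamma^2$. For $\beta>0$ put
$$\rho'=\rho+\beta,\qquad\mu=\frac{1-2\beta}{2(1+2\beta)}.$$
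Since $2\rho/(1-\rho)<1/2$, we can fix a small rational $\beta$ such that
$$\rho'<\frac15,\qquad\mu\ge\frac14,\qquad\mu\left(\mu+\frac12\right)>\frac{2\rho'}{1-\rho'}. \tag{11}$$

Let $n$ be such that $\rho n$, $\beta n$ and $b=(1-2\beta)n/4$ are integers. The sample consists of four groups $G_1^+,G_1^-,G_2^+,G_2^-$ of size $b$, and two sets $B^+,B^-$ of size $\beta n$. The superscripts give the labels. Write $G_j=G_j^+\cup G_j^-$ and $B=B^+\cup B^-$.

Call a nonempty set of observations *small* if it contains at most $\rho n$ members of each of the four groups. The predictors are the indicators of all small sets and the indicator of
$$A_0=G_1^+\cup G_2^-\cup B.$$
Singletons are small, so the stumps span $\mathbb R^n$.

*Part (i).* Let $U\ne0$ have $pn$ entries equal to $1$ and $qn$ entries equal to $-1$. Changing its sign if necessary, assume that $p\ge q$. Form a small set $A$ from $\{i:U_i=1\}$ by discarding, within each group, the members in excess of $\rho n$. With $\tau=|A|/n$, the stump that splits off $A$ has
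$$\frac{\|g\|^2}n=\tau+\frac{(\tau+q-p)^2}{1-\tau}.$$
If nothing was discarded, then $\tau=p$ and $\|g\|^2\ge\|U\|^2/2$.

Otherwise $p>\tau\ge\rho$. We also have $\tau\ge4\rho p$, because each group has at most $n/4$ members. Thus
$$25\tau=20\tau+5\tau\ge5\rho(16p+1).$$
The inequality $x^2/(1-\tau)\ge x/2-(1-\tau)/16$ holds for all real $x$. Applying it with $x=\tau+q-p$ gives
$$\frac{\|g\|^2}n-\frac{p+q}2\ge\frac{25\tau-16p-1}{16}\ge-(1-5\rho)\left(p+\frac1{16}\right)\ge-2(1-5\rho)(p+q).$$
In both cases $\|g\|^2\ge\gamma^2\|U\|^2$, which is (2) for a projection. The least squares stump is at least as good.

*Part (ii).* For $j=1,2$, let $U^{(j)}$ equal $y$ on $G_j\cup B$ and zero elsewhere. Its entries sum to zero, and $\|U^{(j)}\|^2=2b+2\beta n\ge n/2$.

Consider a small set $A$, with $\tau=|A|/n$ and $d=n^{-1}\sum_{i\in A}U_i^{(j)}$. Then $\tau\le4\rho'<1-\rho'$ and $|d|\le\min(\tau,\rho')$. Treating $\tau\le\rho'$ and $\tau>\rho'$ separately, we find that the corresponding stump has
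$$\frac{\|g\|^2}{\|U^{(j)}\|^2}\le\frac{2d^2}{\tau(1-\tau)}\le\frac{2\rho'}{1-\rho'}.$$

The split $A_0$ fits $U^{(1)}$ by the vector $g^*$ that equals $\mu$ on $A_0$ and $-1/2$ elsewhere. It fits $U^{(2)}$ by $-g^*$. In both cases it explains the fraction $\mu(\mu+1/2)$ of the sum of squares. By (11), it is the unique best split.

Start with margins in $(1-\nu/4,1)$ on $G_1$, in $(1,1+\nu/4)$ on $G_2$, in $(-\nu,-\nu/2)$ on $B^+$, and in $(-\nu/2,0)$ on $B^-$. The residual is $U^{(1)}$, so $f_1=f_0+\nu g^*$. This step raises the margins on $G_1\cup B^+$ and lowers those on $G_2\cup B^-$, each by an amount in $[\nu/4,\nu/2]$.

The margins now exceed $1$ on $G_1$, lie in $(0,1)$ on $G_2$, and lie in $(-\nu,0)$ on $B$. The residual is therefore $U^{(2)}$, and $f_2=f_0$. All margins stay above $-\nu$, so nothing is flagged when $s\le-\nu$. At both iterates the misclassified set is $B$. ∎

## References

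[1] Biau, G. and Cadre, B. (2017). Optimization by gradient boosting. arXiv:1707.05023.

[2] Bühlmann, P. and Hothorn, T. (2007). Boosting algorithms: Regularization, prediction and model fitting. *Statistical Science*, 22(4):477–505.

[3] Duffy, N. and Helmbold, D. (1999). Potential boosters? In *Advances in Neural Information Processing Systems 12*, pages 258–264.

[4] Fouillen, E., Boyer, C., and Sangnier, M. (2018). Proximal boosting: aggregating weak learners to minimize non-differentiable losses. arXiv:1808.09670.

[5] Friedman, J. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232.

[6] Grubb, A. and Bagnell, J. A. (2011). Generalized boosting algorithms for convex optimization. In *Proceedings of the 28th International Conference on Machine Learning*, pages 1209–1216.

[7] Islamov, R., As, Y., and Fatkhullin, I. (2025). Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053.

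[8] Karimireddy, S. P., Rebjock, Q., Stich, S. U., and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. In *Proceedings of the 36th International Conference on Machine Learning*.

[9] Nock, R. and Mansour, Y. (2024). How to boost any loss function. arXiv:2407.02279.

[10] Wang, Z. (2011). HingeBoost: ROC-based boost for classification and variable selection. *The International Journal of Biostatistics*, 7(1):1–30.

[11] Wang, Z. (2018). Robust boosting with truncated loss functions. *Electronic Journal of Statistics*, 12:599–650.

[12] Wu, Y. and Liu, Y. (2007). Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102(479):974–983.
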